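Claude

*Autonomous unpublished manuscript*

*Research article*

# Global convergence of untruncated conjugate descent projection methods with bounded parameters for solvable monotone equations

**Abstract:** Abdullahi et al. (2025) derived a modified conjugate descent (CD) direction with parameters $\xi$ and $b_k$ for monotone equations, but analyzed a truncated substitute for it. We study the untruncated direction, built on the previous search direction and restarted only when it is not a descent direction. For every $\xi>0$ and every bounded sequence $b_k\ge0$, the resulting hyperplane projection method converges for every solvable convex constrained equation whose map is continuous and monotone on $\mathbb R^n$. This includes Fletcher's original parameter and all its positive multiples. No Lipschitz condition, angle condition or bound on the directions is needed. In Hilbert space, a subsequence of residuals tends to zero if the map is uniformly continuous on bounded sets. There, boundedness is sharp: every prescribed sequence $b_k\to\infty$ fails on some uniformly continuous problem in $\ell^2$. If $\sum b_k^{-2}<\infty$, failure already occurs for a linear equation in the plane.

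**Keywords:** conjugate descent; monotone equations; convex constraints; hyperplane projection; global convergence

**Mathematics Subject Classification:** 47H05, 65H10, 65K05, 90C30

## 1. Introduction

We seek a solution of

$$H(x)=0,\qquad x\in\psi, \tag{1.1}$$

where $\psi$ is a closed convex subset of a real Hilbert space $X$ and $H:X\to X$ is continuous and monotone:

$$\langle H(x)-H(y),x-y\rangle\ge0\qquad\text{for all }x,y\in X. \tag{1.2}$$

The main case is $X=\mathbb R^n$. We write $H_k=H(x_k)$.

Large problems of this kind are often solved by combining the hyperplane projection of Solodov and Svaiter [2] with a conjugate gradient (CG) direction $d_k=-H_k+\beta_kd_{k-1}$. Fletcher's CD parameter [3] is

$$\beta_k^{CD}=\frac{\|H_k\|^2}{-\langle H_{k-1},d_{k-1}\rangle}. \tag{1.3}$$

In smooth minimization this parameter is fragile. Dai and Yuan [4] proved convergence for generalized Wolfe searches that never overshoot, meaning $\langle H_k,d_{k-1}\rangle\le0$. They also showed that the method can fail under strong Wolfe searches; see the survey [5]. Yu and Guan [6], and Yu, Guan and Chen [7], added a correction term that forces sufficient descent.

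For (1.1), the general convergence theory (see [8, Section 2]) rests on the two conditions

$$\langle H_k,d_k\rangle\le-\tau\|H_k\|^2,\qquad \|d_k\|\le C\|H_k\|,\qquad \tau,C>0. \tag{1.4}$$

Recent results without Lipschitz continuity [9, 10] also use sufficient descent and bounded directions. Cheng [11] treated the Polak–Ribière–Polyak parameter, which becomes small when the iterates stall. The CD parameter has no such property, and the CD-type projection methods in [1, 12, 13] alter its formula. We know of no convergence theorem for (1.3) itself in this setting, even for Lipschitz maps.

We prove that every bounded nonnegative multiple of (1.3), restarted only on loss of descent, converges on every solvable problem (1.1) in $\mathbb R^n$ (Theorem 3.1). Neither condition in (1.4) is assumed. The proof applies monotonicity between one line search point and later iterates. Section 4 shows that boundedness cannot be dropped in the plane, and that in $\ell^2$ it cannot be replaced by any rate of divergence.

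## 2. Motivation and derivation

Put

$$p_k=\frac{\langle H_k,d_{k-1}\rangle}{\langle H_{k-1},d_{k-1}\rangle}.$$

The direction derived in [1, Eq (2.6)] is

$$d_k=-H_k+\xi(1+b_kp_k)\,\beta_k^{CD}d_{k-1},\qquad \xi>0,\quad b_k\ge0. \tag{2.1}$$

Here we take the vector $s_{k-1}$ of [1] to be the line search step $\alpha_{k-1}d_{k-1}$, as in [1, Eqs (1.3)–(1.4)]. We do not study the variant in which it is the displacement after projection. Taking $\xi=1$ and $b_k=0$ gives Fletcher's direction, and taking $\xi=1$ and $b_k=b>1/4$ gives that of Yu and Guan. The symmetrized search direction matrix $A_k$ of [1, Eq (2.9)] gives the companion direction

$$-A_kH_k=-(1+\xi p_k)H_k+\xi(1+b_kp_k)\,\beta_k^{CD}d_{k-1}. \tag{2.2}$$

For (2.1) we have

$$-\langle H_k,d_k\rangle=(1+\xi p_k+\xi b_kp_k^2)\|H_k\|^2,$$

so descent is automatic when $p_k\ge0$ or $b_k>\xi/4$. The aim of [1] is convergence over the whole range $b_k\in(0,\infty)$, with small values regarded as the obstacle.

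The algorithm in [1], however, uses $\xi$ and $b_k$ only in a branch requiring $\langle H_k,s_{k-1}\rangle>0$ and $\langle H_{k-1},s_{k-1}\rangle\ge r\|H_k\|\|s_{k-1}\|$ with $r>1$. That branch is never selected:

- If $s_{k-1}$ is the line search step, the line search and (1.2) give $\langle H_{k-1},s_{k-1}\rangle\le0$.
- If $s_{k-1}=x_k-x_{k-1}$, then (1.2) gives $\langle H_{k-1},s_{k-1}\rangle\le\|H_k\|\|s_{k-1}\|$.

What remains is CD with a truncated denominator. We therefore ask: *for which $\xi$ and $b_k$ does the derived direction (2.1) converge?*

We use the line search and projection of [1], with zero stopping tolerance. The projection onto $\psi$ is denoted by $P_\psi$.

**Algorithm 1.**

**Input:** $x_0\in\psi$, $\rho\in(0,1)$ and $\sigma,\zeta>0$. Set $k=0$.

**Step i:** If $H_k=0$, stop.

**Step ii:** For $k\ge1$, compute $d_k$ by the chosen formula. If $k=0$ or $\langle H_k,d_k\rangle\ge0$, set $d_k=-H_k$.

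**Step iii:** Let $\alpha_k$ be the largest $\alpha\in\{\zeta,\zeta\rho,\zeta\rho^2,\dots\}$ such that $z=x_k+\alpha d_k$ satisfies

$$-\langle H(z),d_k\rangle\ge\sigma\alpha\|H(z)\|\|d_k\|^2 \tag{2.3}$$

and is not a zero of $H$ outside $\psi$. Set $z_k=x_k+\alpha_kd_k$.

**Step iv:** If $H(z_k)=0$, stop.

**Step v:** Set

$$x_{k+1}=P_\psi[x_k-\lambda_kH(z_k)],\qquad \lambda_k=\frac{\langle H(z_k),x_k-z_k\rangle}{\|H(z_k)\|^2}.$$

Increase $k$ by one and return to Step i.

The restart in Step ii ensures that all small $\alpha$ are acceptable in Step iii. Excluding infeasible zeros ensures that $\lambda_k$ is defined.

**Definition 2.1.** The directions of a run are *CD-dominated* if there is $\Lambda>0$ such that, whenever $k\ge1$ and $p_k>0$,

$$d_k=-\theta_kH_k+h_k\beta_k^{CD}d_{k-1},\qquad \theta_k\ge1,\quad h_k\ge0, \tag{2.4}$$

with $h_k\le\Lambda\theta_k$ if also $p_k\le2$.

When $p_k\le0$, any descent direction is allowed. When $p_k>0$, (2.4) gives

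$$-\langle H_k,d_k\rangle=(\theta_k+h_kp_k)\|H_k\|^2\ge\|H_k\|^2. \tag{2.5}$$

## 3. Convergence analysis

**Assumption 3.1.** The map $H$ is monotone on $X$ and uniformly continuous on bounded sets. In $\mathbb R^n$, the latter is just continuity.

**Assumption 3.2.** Problem (1.1) has a solution.

Assumption 3.1 implies that $H$ is bounded on balls. In the following lemmas, both assumptions hold and the run is infinite. Put

$$e_k=\frac{d_k}{\|d_k\|},\quad \delta_k=\|z_k-x_k\|,\quad G_k=H(z_k),\quad a_k=-\langle H_k,e_k\rangle,\quad g_k=-\langle G_k,e_k\rangle.$$

The first lemma is the standard estimate of [2].

**Lemma 3.1.** *We have $0<g_k\le a_k$ and*

$$\|x_{k+1}-x_k\|\le\delta_kg_k/\|G_k\|. \tag{3.1}$$

*For every solution $\bar x$, the sequence $\|x_k-\bar x\|$ is nonincreasing. Moreover, $\delta_k\to0$.*

*Proof.* Condition (2.3) reads $g_k\ge\sigma\delta_k\|G_k\|>0$, and (1.2) gives $g_k\le a_k$. Since $\lambda_k=\delta_kg_k/\|G_k\|^2$ and $P_\psi$ is nonexpansive, (3.1) holds. Using $\langle G_k,z_k-\bar x\rangle\ge0$, we also obtain

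$$\|x_{k+1}-\bar x\|^2\le\|x_k-\bar x\|^2-\frac{\delta_k^2g_k^2}{\|G_k\|^2}\le\|x_k-\bar x\|^2-\sigma^2\delta_k^4.$$

The remaining claims follow. $\square$

The next lemma measures how far an old direction remains a descent direction at later iterates.

**Lemma 3.2.** *For all $j>k$,*

$$-\langle H_j,e_k\rangle\ge g_k-\|H_j-G_k\|\,\frac{\|x_j-x_k\|}{\delta_k}. \tag{3.2}$$

*Proof.* By (1.2),

$$0\le\langle H_j-G_k,x_j-z_k\rangle=\langle H_j-G_k,x_j-x_k\rangle-\delta_k\langle H_j,e_k\rangle-\delta_kg_k.$$

Now apply the Cauchy–Schwarz inequality. $\square$

As a consequence, a run whose residuals stay away from zero eventually satisfies the no-overshoot condition of Dai and Yuan.

**Lemma 3.3.** *Suppose that the directions are CD-dominated and that $\|H_k\|\ge\epsilon>0$ for all $k$. Then $\|G_k\|\ge\epsilon/2$ and $p_k>0$ for all large $k$, and $a_k\to0$.*

*Proof.* By Lemma 3.1, the iterates are bounded and $\|x_{k+1}-x_k\|\le\delta_k\to0$. Hence $G_k-H_k\to0$ and $H_{k+1}-G_k\to0$. This gives the bound on $\|G_k\|$. By (3.1) and (3.2), for large $k$,

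$$p_{k+1}a_k=-\langle H_{k+1},e_k\rangle\ge g_k\Big(1-\frac{\|H_{k+1}-G_k\|}{\|G_k\|}\Big)>0.$$

Now (2.5) gives $\|d_k\|\ge\epsilon$ for large $k$, so $\alpha_k\to0$. Thus, for large $k$, the trial point $z_k'=x_k+\rho^{-1}\delta_ke_k$ was rejected. Either reason for rejection gives $-\langle H(z_k'),e_k\rangle\le\sigma\rho^{-1}\delta_k\|H(z_k')\|$. Therefore

$$a_k\le\|H(z_k')-H_k\|+\sigma\rho^{-1}\delta_k\|H(z_k')\|\to0.\qquad\square$$

Under (1.4), the conclusion $a_k\to0$ would already be a contradiction. Without (1.4), we must rule out directions that become orthogonal to the residuals. We do so by applying (3.2) at an index whose line search step is at least as long as all later ones.

**Theorem 3.1.** *Let Assumptions 3.1 and 3.2 hold, and let the directions of Algorithm 1 be CD-dominated. Then the algorithm stops at a solution, or*

$$\liminf_{k\to\infty}\|H_k\|=0. \tag{3.3}$$

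*In the latter case, if $X=\mathbb R^n$, the whole sequence $x_k$ converges to a solution of (1.1).*

*Proof.* Suppose that the run is infinite and that $0<\epsilon\le\|H_k\|\le M$ for all $k$. By Lemma 3.3, we may restrict attention to indices $i$ so large that

$$\|G_i\|\ge\epsilon/2,\qquad p_i>0,\qquad a_i\le\epsilon^2/(4M).$$

Then $h_i>0$, since $h_i=0$ would give $a_i=\|H_i\|\ge\epsilon$.

*Step 1: one iteration.* Dividing (2.4) by $h_i\beta_i^{CD}\|d_{i-1}\|$ gives

$$\nu_ie_i=e_{i-1}-w_iH_i,\qquad w_i=\frac{\theta_ia_{i-1}}{h_i\|H_i\|^2},\qquad 1\le\nu_i\le1+w_i\|H_i\|. \tag{3.4}$$

Here $\nu_i=\|e_{i-1}-w_iH_i\|$, and $\nu_i\ge1$ because $\langle H_i,e_{i-1}\rangle<0$. We claim that

$$a_{i-1}\le\Lambda M^2w_i+\tfrac12a_i. \tag{3.5}$$

If $p_i\le2$, this follows from $h_i\le\Lambda\theta_i$. If $p_i>2$, take the inner product of (3.4) with $-H_i$ and use $a_i\le\|H_i\|$:

$$p_ia_{i-1}+w_i\|H_i\|^2=\nu_ia_i\le a_i+w_i\|H_i\|^2.$$

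Hence $a_{i-1}\le a_i/2$, and (3.5) holds again.

*Step 2: choice of a window.* Put

$$\kappa=\frac{\epsilon^2}{8\Lambda M^2},\qquad L=\frac{2(1+\kappa)}{\kappa}.$$

Since $0<\delta_k\to0$, infinitely many indices $k$ satisfy $\delta_k=\max_{i\ge k}\delta_i$. For such a $k$, let $j>k$ be the least index for which

$$U:=\sum_{i=k}^{j-1}a_i\ge La_j. \tag{3.6}$$

It exists because $a_j\to0$. By minimality, $U\le(L+1)a_{j-1}\le(L+1)M$. From (3.1) and the choice of $k$,

$$\|x_i-x_k\|\le2\delta_kU/\epsilon\qquad(k\le i\le j). \tag{3.7}$$

Thus the diameter of $\{z_k,x_k,\dots,x_j\}$ tends to zero along these indices $k$. By uniform continuity, we can fix $k$ so large that

$$\|H_j-G_k\|\le\kappa\epsilon/4,\qquad \langle H_j,H_i\rangle\ge\epsilon^2/2\quad(k\le i\le j).$$

Inserting (3.7) into (3.2) cancels $\delta_k$ and gives

$$-\langle H_j,e_k\rangle>-\kappa U/2. \tag{3.8}$$

*Step 3: summation over the window.* Put $\pi_k=1$, $\pi_i=\pi_{i-1}\nu_i\ge1$ and $W=\sum_{i=k+1}^j\pi_{i-1}w_i$. By (3.4),

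$$\pi_je_j=e_k-\sum_{i=k+1}^j\pi_{i-1}w_iH_i,$$

so $\pi_j\le1+MW$. Taking the inner product with $-H_j$ and using (3.8), we get

$$(1+MW)a_j>-\kappa U/2+\epsilon^2W/2.$$

Since $Ma_j\le\epsilon^2/4$, it follows that $a_j>-\kappa U/2+\epsilon^2W/4$.

Summing (3.5) over $k<i\le j$ gives $U\le2\Lambda M^2W+a_j$, that is, $\epsilon^2W/4\ge\kappa(U-a_j)$. Therefore $(1+\kappa)a_j>\kappa U/2$, which contradicts (3.6). This proves (3.3).

In $\mathbb R^n$, boundedness of the iterates and (3.3) give a cluster point $\bar x$ that solves (1.1). Since $\|x_k-\bar x\|$ is nonincreasing, $x_k\to\bar x$. $\square$

**Corollary 3.1.** *Under Assumptions 3.1 and 3.2, the conclusions of Theorem 3.1 hold for Algorithm 1 with either of the following choices.*

1. *Direction (2.1) or (2.2), with any $\xi>0$ and any bounded sequence $b_k\ge0$, which may be chosen adaptively.*
2. *Any direction $-H_k+\beta_kd_{k-1}$ with $0\le\beta_k\le\Lambda\beta_k^{CD}$ for a constant $\Lambda>0$.*

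*Proof.* When $p_k>0$, each formula has the form (2.4), so no restart occurs by (2.5). In the first case, take $\Lambda=\xi(1+2\sup_kb_k)$. $\square$

The first case includes the eigenvalue-based choice [1, Eq (2.28)], which is bounded by [1, Eq (3.13)]. It also includes the Yu–Guan direction, which never restarts. The second includes the truncated direction used in [1], now without Lipschitz continuity or strong monotonicity.

## 4. Counterexamples for unbounded parameters

In this section, Algorithm 1 uses (2.1) with a prescribed sequence $b_k$, and $\psi=X$. The parameters $\xi,\sigma,\zeta>0$ and $\rho\in(0,1)$ are arbitrary. Both examples have $p_k>0$ for all $k\ge1$. Hence they never restart, and they satisfy the sufficient descent condition with $\tau=1$.

### 4.1. A linear equation in the plane

**Theorem 4.1.** *Let $b_k>0$ and $\sum b_k^{-2}<\infty$. Let $H(x)=Jx$, where $J$ is the rotation of $\mathbb R^2$ through $\pi/2$. If $\|x_0\|$ is sufficiently large, the run is infinite and $\|H_k\|\ge\|x_0\|/2$ for all $k$.*

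*Proof.* Put $R_k=\|x_k\|=\|H_k\|$ and $R=R_0$. Write

$$R_ke_k=\cos\varphi_k\,x_k-\sin\varphi_k\,Jx_k,\qquad \varphi_0=\pi/2.$$

Suppose that $0<\varphi_k\le\pi/2$. Then $\|x_k+\delta e_k\|\ge R_k$ for $\delta\ge0$, and a trial step of length $\delta$ is acceptable exactly when

$$R_k\sin\varphi_k\ge\sigma\delta\|x_k+\delta e_k\|. \tag{4.1}$$

In particular, $\delta_k\le1/\sigma$. The point $x_{k+1}$ is the projection of $x_k$ onto the line $\mathbb Rz_k$. If $\chi_k\in(0,\varphi_k)$ is the angle between $x_k$ and $z_k$, then

$$R_{k+1}=R_k\cos\chi_k,\qquad \sin\chi_k=\frac{\delta_k\sin\varphi_k}{\|z_k\|},\qquad p_{k+1}=\frac{R_{k+1}}{\|z_k\|}>0.$$

The vector $e_k$ makes the angle $\varphi_k-\chi_k$ with $x_{k+1}$. The next direction is a positive multiple of $e_k-w_{k+1}H_{k+1}$, with $w_{k+1}$ as in (3.4). The segment from $e_k$ to this vector avoids the open unit disc, so its length bounds the change of angle. Thus $0<\varphi_{k+1}<\pi/2$ and

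$$\varphi_{k+1}\le\varphi_k-\chi_k+\frac{R_k\sin\varphi_k}{\xi b_{k+1}p_{k+1}R_{k+1}}. \tag{4.2}$$

Assume that $R_k\ge R/2$ for $k\le N$, where $R$ is large independently of $N$. For these $k$, the first trial length $\zeta\|d_k\|\ge\zeta R/2$ exceeds $1/\sigma$. Hence $\delta_k/\rho$ violates (4.1), which gives $\delta_k\ge\rho\sin\varphi_k/(2\sigma)$. Consequently,

$$\frac{\rho\sin^2\varphi_k}{4\sigma R}\le\sin\chi_k\le\frac2{\sigma R},\qquad \frac{R_{k+1}}{R_k}\ge p_{k+1}\ge\frac12.$$

With $C=8\sqrt{\sigma/\rho}/\xi$, (4.2) yields

$$\chi_k\le\varphi_k-\varphi_{k+1}+C\sqrt{R\chi_k}\,/b_{k+1}.$$

Fix $K$ such that $B_K=\sum_{k>K}b_k^{-2}\le\sigma/(4C^2)$, and put $\Theta=\sum_{k=K}^N\chi_k$. The Cauchy–Schwarz inequality gives $\Theta\le\pi/2+C\sqrt{R\Theta B_K}$, so $\Theta\le\pi+C^2RB_K$. For large $R$,

$$\sum_{k=0}^N\sin^2\chi_k\le\frac2{\sigma R}\Big(\frac{K\pi}2+\pi+C^2RB_K\Big)\le\frac34.$$

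Therefore $R_{N+1}^2=R^2\prod_{k\le N}(1-\sin^2\chi_k)\ge R^2/4$, and induction completes the proof. $\square$

For example, $b_k=\xi+k$ fails, although it satisfies the positive definiteness condition [1, Eq (2.25)] for $A_k$ at every iteration.

### 4.2. Arbitrarily slow growth in Hilbert space

**Theorem 4.2.** *Let $b_k\ge0$ and $b_k\to\infty$. There are a uniformly continuous monotone map $H:\ell^2\to\ell^2$ with a zero, and a starting point, for which the run is infinite and $x_k$ converges in norm to a point where $\|H\|=1$.*

As in Powell's counterexamples [14], we prescribe the run first and then interpolate. The next lemma is a nonlinear version of the shift used to interpolate cocoercive operators (see [15]). It uses these standard facts [16]:

- Every monotone relation has a maximal monotone extension.
- Adding a continuous monotone map defined on all of $X$ preserves maximal monotonicity.
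- A maximal monotone operator $B$ with $\inf\|By\|\to\infty$ as $\|y\|\to\infty$ is surjective.

**Lemma 4.1.** *Let $S_1,S_2,\dots$ be nonempty subsets of $X$, let $y_i$ be a convergent sequence in $X$, and let $m_i>0$. Suppose that*

$$\langle y_i-y_j,x-x'\rangle\ge m_i\qquad(i<j,\ x\in S_i,\ x'\in S_j).$$

*Then some uniformly continuous monotone map $H:X\to X$ equals $y_i$ on $S_i$ for every $i$.*

*Proof.* Subtracting the limit, we may assume that $y_i\to0$. The $y_i$ are distinct, so the numbers $r_i=\sup_{j\ge i}\|y_j\|$ are positive and tend to zero. For $r>0$, put

$$\mu_0(r)=\min\big(\{1\}\cup\{m_i/(4r_i^2):r_i\ge r\}\big),\qquad \mu(r)=\frac1r\int_0^r\mu_0(t)\,dt.$$

Then $\mu$ is positive, continuous and nondecreasing, and $\mu\le\mu_0$. The map $D(y)=\mu(\|y\|)y$, with $D(0)=0$, is continuous. It satisfies

$$\langle D(y)-D(y'),y-y'\rangle\ge\tfrac12\mu\big(\|y-y'\|/2\big)\|y-y'\|^2\qquad(y\ne y').$$

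For $i<j$, we also have $\langle D(y_i)-D(y_j),y_i-y_j\rangle\le4\mu(r_i)r_i^2\le m_i$. Hence the pairs $(y_i,x-D(y_i))$ with $x\in S_i$ form a monotone relation. Let $B$ be a maximal monotone extension of it.

The operator $B+D$ is maximal monotone. Any two pairs $(y,x)$, $(y',x')$ in its graph with $y\neq y'$ satisfy

$$\|x-x'\|\ge\tfrac12\mu\big(\|y-y'\|/2\big)\|y-y'\|.$$

Thus $B+D$ is surjective, and $H=(B+D)^{-1}$ is single-valued, monotone and uniformly continuous. It takes the required values. $\square$

*Proof of Theorem 4.2.* Identify $\ell^2$ with the orthogonal sum of $L^2(0,1)$ and a space with orthonormal basis $u,f_0,f_1,\dots$. For $0<t\le1$, let $\Phi_t=t^{-1/2}\mathbf 1_{(0,t)}$. Then $\langle\Phi_t,\Phi_{t'}\rangle=\sqrt{t'/t}$ for $t'\le t$.

*Step 1: parameters.* Put $\kappa=10^{-8}\rho^2$ and $\bar b=44/(\rho\kappa\xi)$. Fix $K\ge1$ such that $b_k\ge\bar b$ for $k>K$. Let $\epsilon_0=1$, let $\epsilon_l=(\bar b/b_{K+2+l})^{1/6}$ for $l\ge1$, and define

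$$\omega(t)=\sup_{l\ge0}\ \epsilon_l\min\{1,2^lt\}^{1/3}\qquad(0<t\le1).$$

Then $\omega$ is nondecreasing, $\omega(t)^3/t$ is nonincreasing, and $t^{1/3}\le\omega(t)\le1$. Also $\omega(2^{-l})\ge\epsilon_l$. Since $b_k\to\infty$, we have $\omega(t)\to0$ as $t\to0$.

Let $\gamma>0$ be sufficiently small, and put $T=\gamma^2/(\sigma\kappa)$. Constants in $O(\cdot)$ below are independent of $\gamma$ and of the iteration index.

*Step 2: a recursion.* Start with $c_K=\gamma$, $N_K=1$ and $t_{K+1}=1$. For $k>K$, put

$$\omega_k=\omega(t_k),\qquad c_k=\gamma\omega_k^3\sqrt{t_k},\qquad y_k=u+\omega_k(\Phi_{t_k}+f_k).$$

The $y_k$ will be the residuals. They satisfy $1\le\langle y_i,y_j\rangle\le3$. Choose $p_k\in[\frac12,1]$ such that

$$p_k+\frac1{h_k}=\frac{c_k}{c_{k-1}},\qquad\text{where }h_k=\xi(1+b_kp_k). \tag{4.3}$$

Since $\xi b_k/2\ge4$, the intermediate value theorem provides $p_k$ whenever $c_k/c_{k-1}\in[\frac34,1]$. For $k=K+1$, this ratio is $1$. Next put

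$$w_k=\frac{c_{k-1}}{h_k\|y_k\|^2},\qquad N_k=N_{k-1}+w_kc_{k-1}\Big(2p_k+\frac1{h_k}\Big),\qquad \eta_k^*=\frac{c_k}{\sigma\|y_k\|N_k}.$$

Let $\eta_k$ be the largest number of the form $\zeta\rho^m/w_k$, with $m\ge0$ an integer, that does not exceed $\eta_k^*$. Finally, put

$$\lambda_k=\eta_kc_k/\|y_k\|^2,\qquad t_{k+1}=t_k-\lambda_k/T.$$

We show by induction that, for $k>K$,

$$1\le N_k\le2,\qquad \frac{\rho c_k^2}{11\sigma}\le\lambda_k\le\frac{c_k^2}\sigma,\qquad \frac34\le\frac{c_{k+1}}{c_k}\le1,\qquad w_{k+1}\le c_k-c_{k+1}. \tag{4.4}$$

We have $w_{K+1}\le\gamma$, so the induction hypothesis gives $w_k\le\gamma$ and $\sum_{i=K+1}^kw_i\le2\gamma$. Since $0\le N_i-N_{i-1}\le2\gamma w_i$, we get $1\le N_k\le1+4\gamma^2\le2$.

For small $\gamma$, we have $\zeta/w_k>\gamma/\sigma\ge\eta_k^*$. Hence $\rho\eta_k^*<\eta_k\le\eta_k^*$, which gives the bounds on $\lambda_k$. As $c_k^2/\sigma=\kappa T\omega_k^6t_k$, these bounds imply

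$$\rho\kappa\omega_k^6/11\le1-t_{k+1}/t_k\le\kappa. \tag{4.5}$$

The properties of $\omega$ give, for $j>k$,

$$(t_j/t_k)^{3/2}\le c_j/c_k\le(t_j/t_k)^{1/2}. \tag{4.6}$$

Taking $j=k+1$ proves the third claim in (4.4). Since $t_k\ge2^{-(k-K-1)}$, we have $\omega_k^6\ge\bar b/b_{k+1}$. Therefore

$$1-\frac{c_{k+1}}{c_k}\ge\frac{\rho\kappa\omega_k^6}{22}\ge\frac2{\xi b_{k+1}}\ge\frac1{h_{k+1}}\ge\frac{w_{k+1}}{c_k}.$$

This completes the induction. By (4.5), $t_k\to0$. Hence $c_k\to0$, $y_k\to u$ and $\sum_{k>K}\lambda_k=T$.

*Step 3: directions and points.* For $k>K$, let $\bar c_k=c_k+\sum_{i>k}w_i\langle y_k,y_i\rangle\le4c_k$. By (4.4) and $\omega(t)\ge t^{1/3}$,

$$\sum_{k>K}\frac{\bar c_k^2}{\omega_k^2}\le\frac{176\sigma T}\rho\int_0^1t^{-2/3}\,dt=O(\gamma^2).$$

We may therefore define

$$v_k=\varsigma f_0-\sum_{i>K}\frac{\bar c_i}{\omega_i}f_i+\sum_{i>k}w_iy_i\qquad(k\ge K).$$

Both sums are orthogonal to $f_0$ and have norm $O(\gamma)$, so we can choose $\varsigma$ with $\|v_K\|=1$. For $k>K$, the definitions and (4.3) give, in turn,

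$$v_k=v_{k-1}-w_ky_k,\quad \langle y_k,v_k\rangle=-c_k,\quad \langle y_k,v_{k-1}\rangle=-p_kc_{k-1},\quad \|v_k\|^2=N_k. \tag{4.7}$$

For $K<k<j$, the identity $v_k=v_j+\sum_{i=k+1}^jw_iy_i$ and (4.4) give

$$-c_j\le\langle y_j,v_k\rangle\le-c_j+3(c_k-c_j),\qquad \langle y_k,v_j\rangle\le-c_k. \tag{4.8}$$

For $k>K$, put

$$x_k=\sum_{i\ge k}\lambda_iy_i,\qquad S_k=\{x_k+\eta v_k:0\le\eta\le4c_k/\sigma\},$$

and prescribe $H=y_k$ on $S_k$.

*Step 4: monotonicity of these data.* Fix $K<k<j$. Put $r=\sqrt{t_j/t_k}$ and $F(t)=\sqrt{t/t_k}-\sqrt{t_j/t}$. In this step, sums run over $k\le i<j$. Since $\omega_j\le\omega_k$,

$$\langle y_k-y_j,x_k-x_j\rangle\ge\omega_k^2\lambda_k+\omega_k\sum\lambda_i\omega_iF(t_i).$$

The function $F$ is increasing, $\omega_i\ge\omega_kt_i/t_k$, and $\lambda_i=T(t_i-t_{i+1})$. Comparison with integrals gives

$$\sum\lambda_iF(t_i)\ge T\int_{t_j}^{t_k}F(t)\,dt=\tfrac23Tt_k(1-r)^3,\qquad \sum\lambda_i\omega_i\ge\tfrac12\omega_k\sum\lambda_i.$$

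The sequences $\omega_i$ and $F(t_i)$ are both nonincreasing in $i$. Chebyshev's sum inequality therefore yields

$$\langle y_k-y_j,x_k-x_j\rangle\ge\omega_k^2\big(\lambda_k+\tfrac13Tt_k(1-r)^3\big).$$

By (4.6)–(4.8),

$$\langle y_k-y_j,v_k\rangle\ge-4(c_k-c_j)\ge-12c_k(1-r),\qquad \langle y_k-y_j,v_j\rangle\le0.$$

Put $\vartheta=(1-r)/\omega_k^2$, and recall that $Tt_k=c_k^2/(\sigma\kappa\omega_k^6)$. For $x\in S_k$ and $x'\in S_j$, we obtain

$$\langle y_k-y_j,x-x'\rangle\ge\frac{c_k^2\omega_k^2}\sigma\Big(\frac\rho{11}+\frac{\vartheta^3}{3\kappa}-48\vartheta\Big)\ge\frac{\rho c_k^2\omega_k^2}{22\sigma}. \tag{4.9}$$

The last inequality holds because $\vartheta^3/(3\kappa)-48\vartheta\ge-32\sqrt{48\kappa}\ge-\rho/22$ for $\vartheta\ge0$.

*Step 5: the first iterates and a zero.* Let $v=v_K$, and let $u'$ be the unit vector along $u-\langle u,v\rangle v$. Since $\langle u,v\rangle=O(\gamma)$, we have $\langle y_k,u'\rangle\ge1/2$ for all $k>K$.

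Put $\ell_0=\zeta\gamma$, $\ell_k=\zeta\gamma(1+\xi+\xi b_k)$ for $1\le k\le K$, and $\ell=\ell_K$. Define

$$x_K=x_{K+1}-\tfrac\ell2(v+u'),\qquad x_k=x_{k+1}-\ell_kv\quad(0\le k<K).$$

Prescribe

$$H=-\gamma v\ \text{ on }[x_0,x_K],\qquad H(x_K+\ell v)=-\tfrac\gamma2(v+u'),\qquad H(x_K+2\ell v)=0.$$

These three sets lie in this order on a line parallel to $v$. The monotonicity product between any two of them is at least $\gamma\ell/2$.

Now let $x$ belong to one of the three sets, with prescribed value $y$, and let $x'=x_k+\eta v_k\in S_k$. Then

$$x'-x=\tfrac\ell2u'+(x_k-x_{K+1})+\eta v_k+O(\gamma)v.$$

Here $\|x_k-x_{K+1}\|\le2T=O(\gamma^2)$. Each of $\eta$, $\|y\|$, $\langle y_k,v_k\rangle$ and $\langle y_k,v\rangle$ is $O(\gamma)$. Hence, for small $\gamma$,

$$\langle y_k-y,x'-x\rangle\ge\ell/4-O(\gamma^2)\ge\zeta\gamma/8.$$

Together with (4.9), this shows that Lemma 4.1 applies to the three sets followed by $S_{K+1},S_{K+2},\dots$. Let $H$ be the resulting map. It has a zero at $x_K+2\ell v$.

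*Step 6: the algorithm follows the prescribed run.* For $k\le K$, induction gives $H_k=-\gamma v$ and $\zeta d_k=\ell_kv$, with $p_k=1$ when $k\ge1$. The first trial is accepted, because $\ell_k\le1/(\sqrt2\sigma)$ for small $\gamma$. The projection then produces the prescribed $x_{k+1}$.

Let $k>K$. Inductively, $d_{k-1}$ is a positive multiple of $v_{k-1}$, and $-\langle H_{k-1},v_{k-1}\rangle=c_{k-1}$. By (4.7), the algorithm's value of $p_k$ is the one in (4.3), and $d_k=v_k/w_k$. The trial points are therefore $z=x_k+\eta v_k$ with $\eta=\zeta\rho^m/w_k$, and (2.3) reads

$$-\langle H(z),v_k\rangle\ge\sigma\eta N_k\|H(z)\|. \tag{4.10}$$

If $\eta\le4c_k/\sigma$, then $H(z)=y_k$, and (4.10) holds exactly when $\eta\le\eta_k^*$.

If $\eta>4c_k/\sigma$, let $j>k$ be the least index with $E:=\sum_{i=k}^{j-1}\lambda_i>\eta c_j$. Then $E\le\eta c_{j-1}+\lambda_{j-1}\le2\eta c_k$. By monotonicity and (4.8),

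$$\langle H(z),z-x_j\rangle\ge\langle y_j,x_k-x_j+\eta v_k\rangle\ge E-\eta c_j>0.$$

Since $\|x_k-x_j\|\le2E$, it follows that

$$-\langle H(z),v_k\rangle<\frac{2E}{\eta}\|H(z)\|\le4c_k\|H(z)\|\le\sigma\eta N_k\|H(z)\|.$$

Thus this trial is rejected.

The line search therefore selects $\eta_k$, and the next iterate is $x_k-\lambda_ky_k=x_{k+1}$. Finally, $x_k\to0$ and $H(0)=\lim y_k=u$. $\square$

Corollary 3.1 and Theorem 4.2 give an exact criterion.

**Corollary 4.1.** *Let $b_k\ge0$ be a prescribed nondecreasing sequence. Then Algorithm 1 with (2.1) stops at a solution or satisfies (3.3), for every problem in $\ell^2$ obeying Assumptions 3.1 and 3.2 and every $x_0\in\psi$, if and only if $b_k$ is bounded.*

## 5. Conclusions

For solvable continuous monotone equations in $\mathbb R^n$, the CD direction needs no truncation inside the hyperplane projection method. With a restart on loss of descent, (2.1) converges for every $\xi>0$ and every bounded $b_k\ge0$. The value $\xi/4$ matters only for automatic descent, and positive definiteness of the search direction matrix does not ensure convergence. The restriction on $b_k$ concerns its growth. For nondecreasing sequences in $\ell^2$, boundedness is the exact condition for (3.3) under our assumptions.

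We have not determined the exact admissible growth in a fixed finite dimension, where a gap remains between bounded sequences and those with $\sum b_k^{-2}<\infty$. We also make no claim about convergence rates or numerical efficiency.
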